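# Preconditioned SGD beyond Reproducing Kernels: Fresh Samples, Warm-Up and the Limits of Earlier Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioning in a Hilbert scale lets stochastic gradient descent (SGD) stop earlier, but it can turn a bounded kernel into an unbounded one. We determine how far it can be pushed when only the original kernel is bounded. For a link condition of order $a$ and every preconditioning index $s\in[-a/2,0)$, we find the exact worst-case rate of tail-averaged SGD with fresh mini-batches. The preconditioned space need not have a reproducing kernel, and its covariance may have infinite trace. For mis-specified models the rate can be polynomially slower than the classical one, and a warm-up schedule removes exactly the avoidable part of the loss. The guarantee fails for $s<-a/2$, and under sampling with replacement it fails throughout $[-a/2,0)$. In the Sobolev scale, SGD remains minimax optimal down to order $d/4$, rather than $d/2$. This halves the exponent of the stopping time compared with every fixed bounded kernel. Below $d/4$ we compute the slower rate of the clipped estimator.

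## 1 Introduction

A preconditioner shortens a kernel iteration by making the kernel rougher. At some point the kernel ceases to be bounded. Eventually its diagonal may be infinite, so that no reproducing kernel Hilbert space (RKHS) is left. This raises the question of which of these events, if any, ends the usefulness of SGD.

Mücke and Reiss [1] studied SGD in the spaces $\mathcal H_s$ of a Hilbert scale. They state learning rates for preconditioning with $-a/2\le s\le0$, the range used by Egger and Neubauer [2] for the deterministic Landweber iteration. Their hypotheses bound the original kernel and the preconditioned *covariance operator*. Their analysis, which follows [3], also needs a bounded *preconditioned kernel*. This does not follow from those hypotheses, and it is the property that preconditioning destroys.

Other sharp analyses of SGD exclude this situation as well. Bounded kernels are assumed in [3, 4, 5, 6]. In [7], and in the recent work on preconditioned momentum SGD [8], the covariance has finite trace and the features satisfy a fourth moment condition. That condition is invariant under linear maps, so preconditioning cannot harm it. Multi-pass preconditioned SGD is treated in [9] for uniformly smooth losses in finite dimension.

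Three earlier works point beyond finite trace. The closest is [10], where a Volterra equation describes one-pass SGD on finitely many Gaussian random features, and square summability of the spectrum appears as a phase boundary. Koltchinskii and Giné [11] approximate spectra of Hilbert–Schmidt kernels by deleting the diagonal of the Gram matrix. Singular, square-integrable weights give optimal Nadaraya–Watson estimators [12]. To our knowledge, no sharp rates are known for SGD with a singular kernel and a general input distribution.

We obtain such rates, with matching lower bounds. The starting point is that SGD with fresh samples never evaluates the kernel at one observation paired with itself. The results are as follows.

- For $-a/2\le s<0$, the worst-case risk has a third term besides bias and label noise. We determine it for constant batch sizes and for the best batch schedule (Theorems 2 and 3).
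- Neither the range of $s$ nor the use of fresh samples can be dropped. In particular, the preconditioning corollary of [1] does not hold under its stated hypotheses (Theorem 5).
- In the Sobolev scale, the transition occurs at order $d/4$, and it persists when the output is clipped (Theorems 6 and 7).

**Outline.** Section 2 recalls the classical rates. Section 3 describes preconditioned kernels, and Section 4 contains the results and their discussion. The proofs are in the Appendix.

## 2 Learning with Bounded Kernels: State of the Art

Let $(x_i,y_i)_{i\le n}$ be i.i.d. from a distribution $\rho$ on $\mathcal X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\rho_X)$ and $\|\cdot\|_v$ for that of $L^v$.

**Assumption 1 (Bounded Base Kernel).** $\mathcal H$ is a separable RKHS with a measurable kernel satisfying $K(x,x)\le\kappa^2$.

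Let $S:\mathcal H\to L^2$ be the inclusion, and let $f_{\mathcal H}$ be the projection of $f_\rho$ onto the closure of its range. The excess risk of an estimator $\hat f$ in this closure is $\|\hat f-f_{\mathcal H}\|^2$.

Suppose that $f_{\mathcal H}\in\operatorname{Ran}(SS^*)^{\zeta/2}$ and that the effective dimension is $O(\lambda^{-\nu})$ with $\nu\le1$. The benchmark rate is then $n^{-\zeta/(\zeta+\nu)}$. Suitably averaged one-pass SGD attains it when $\zeta+\nu>1$ [3, 4].

Refinements use the embedding condition $\sum_j\lambda_j^\alpha\phi_j(x)^2\le C$ on the eigenpairs of the integral operator [6, 13]. There $\alpha\le1$, and $\alpha=1$ corresponds to a bounded kernel. We shall see that preconditioning leads to $1<\alpha\le2$.

## 3 Preconditioned Kernels: Theory and Examples

Let $L$ be a positive self-adjoint operator in $\mathcal H$ with bounded inverse. It generates the scale $(\mathcal H_s)$ with norms $\|L^sh\|_{\mathcal H}$.

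**Assumption 2 (Link Condition).** For some $a,c_L>0$ and all $h\in\mathcal H$, we have $\|Sh\|\le c_L\|L^{-a}h\|_{\mathcal H}$.

For $-a<s<0$, the operator $B_s=SL^{-s}$ has a bounded extension. Put
$$\mathcal T_s=B_s^*B_s,\qquad A=B_sB_s^*,\qquad \alpha=\frac a{a+s}.$$
The range $-a/2\le s<0$ corresponds to $1<\alpha\le2$. In this range $SL^{-2s}$ also has a bounded extension, so the update direction
$$k_x=SL^{-2s}K_x$$
is an element of $L^2$.

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $-a/2\le s<0$. Then $Ag=\int g(x)k_x\,d\rho_X(x)$, the operator $A$ is Hilbert–Schmidt, and $\ker A=\ker S^*$. Its eigenpairs $(\lambda_j,\phi_j)$ with $\lambda_j>0$ satisfy, for almost every $x$,*
$$k_x=\sum_j\lambda_j\phi_j(x)\phi_j,\qquad \sum_j\lambda_j^\alpha\phi_j(x)^2\le c_L^{2(\alpha-1)}\kappa^2. \tag{3.1}$$

Nothing here bounds the diagonal $\sum_j\lambda_j\phi_j(x)^2$, or even its integral.

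**Example 1 (Covariance Scale).** Take orthonormal functions $\phi_j$ and numbers $\lambda_j\in(0,1]$ with $\sup_x\sum_j\lambda_j^\alpha\phi_j(x)^2<\infty$. Set
$$K=\sum_j\lambda_j^\alpha\phi_j\otimes\phi_j,\qquad L\phi_j=\lambda_j^{-\alpha/(2a)}\phi_j.$$
Assumption 1 holds, and Assumption 2 holds with equality and $c_L=1$. The eigenpairs of $A$ are $(\lambda_j,\phi_j)$.

**Example 2 (Discrete Inputs).** Let $\mathcal X$ be countable, with masses $p_x>0$. Take $K(x,x')=\mathbf 1\{x=x'\}$ and $L=\operatorname{diag}(p_x^{-1/(2a)})$. Again the link condition is an equality. With $\theta=-s/a\in(0,1)$, we have $k_x=p_x^{-\theta}\mathbf 1_{\{x\}}$, and $A$ has eigenvalues $p_x^{1-\theta}$. Such inputs are a familiar test case for SGD [14].

**Example 3 (Sobolev Scale).** Let $\rho_X$ be uniform on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Take $L=(1-\Delta)^{1/2}$ and $\mathcal H=H^a$ with $a>d/2$. For $m=a+s>0$,
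$$\mathcal H_s=H^m,\qquad A=(1-\Delta)^{-m},\qquad k_x=G(\cdot-x),$$
where $G$ is the periodized Bessel kernel. For $m\le d/2$, the space $H^m$ is not an RKHS and $G(0)=\infty$. For $m<d/2$ we have $G(x)\asymp|x|^{2m-d}$ [15, Ch. V, §3]. Thus $G\in L^2$ exactly when $m>d/4$.

## 4 SGD beyond Reproducing Kernels: Learning Rates

### 4.1 Tail-averaged SGD with fresh batches

Let $T$ be even. Let $I_1,\dots,I_T$ be fixed disjoint subsets of $\{1,\dots,n\}$, of sizes $b_t\ge1$. Starting from $f_0=0$, define
$$f_t=f_{t-1}-\frac\gamma{b_t}\sum_{i\in I_t}\big(f_{t-1}(x_i)-y_i\big)k_{x_i},\qquad \bar f_T=\frac2T\sum_{t=T/2+1}^Tf_t. \tag{4.1}$$
We use a jointly measurable version of $k_x(z)$. Since $x_i$ is independent of $f_{t-1}$ for $i\in I_t$, the recursion is almost surely independent of that choice. The algorithm of [1] has the same form, but draws each batch of $b$ indices with replacement.

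Write $\Gamma=\gamma T$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n,\gamma,T$ and the batch sizes.

### 4.2 Exact rates for $-a/2\le s<0$

**Assumption 3 (Source Condition).** For some $r>-a$ and $R>0$,
$$f_{\mathcal H}=A^{\zeta/2}h,\qquad \|h\|\le R,\qquad \zeta=\frac{a+r}{a+s}.$$
Moreover $\|f_{\mathcal H}\|_\infty\le M$, which is automatic if $f_{\mathcal H}=f_\rho$.

By polar decomposition of $B_s$, this is the source condition of [1, Section 4.3], with $\zeta=1+2\beta$. The mis-specified case is $r<0$, that is, $\zeta<\alpha$.

**Assumption 4 (Complexity).** For some $\nu\in(0,\alpha]$ and $Q<\infty$,
$$\sum_j\min\{1,\lambda_j/\lambda\}^2\le Q\lambda^{-\nu},\qquad 0<\lambda\le1.$$

This follows from the usual effective dimension bound, but it also permits $\nu>1$. By (3.1) it always holds with $\nu=\alpha$. The new exponent in our results is
$$\omega=\alpha+(\zeta-1)_+\,\frac\nu\alpha .$$

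**Theorem 2 (Excess Risk).** *Let Assumptions 1–4 hold with $-a/2\le s<0$. There is a constant $C_0$ such that the following holds whenever $\gamma\max\{1,\|A\|\}\le1/2$, $\Gamma\ge1$, $n\ge C_0\Gamma^\alpha$ and all $b_t\ge1$.*

**(a)** *For constant batches $b_t=\lfloor n/T\rfloor$,*
$$\mathbb E\|\bar f_T-f_{\mathcal H}\|^2\lesssim\Gamma^{-\zeta}+\frac{\Gamma^\nu}n+\frac{\Gamma^{\omega-\zeta}}n. \tag{4.2}$$

**(b)** *For $\zeta<\alpha$ and the warm-up schedule $b_t=\lfloor(1-\frac\zeta2)\frac nT(T/t)^{\zeta/2}\rfloor$,*
$$\mathbb E\|\bar f_T-f_{\mathcal H}\|^2\lesssim\Gamma^{-\zeta}+\frac{\Gamma^\nu}n+\frac{\Gamma^{\alpha-\zeta}}n. \tag{4.3}$$

We call (b) a warm-up because the weight $\gamma/b_t$ of one observation increases with $t$. For $\zeta\ge\alpha$, the third term of (4.2) is dominated by the second.

**Theorem 3 (Lower Bound).** *Let $a>0$, $-a/2\le s<0$, $r>-a$ and $0<\nu<\alpha$. There is one triple $(K,L,\rho_X)$ satisfying Assumptions 1, 2 and 4, with equality in the link condition, that has the following property.*

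*For all $n$, all $\gamma>0$, all even $T$ and all batch sizes,*
$$\sup\mathbb E\|\bar f_T-f_{\mathcal H}\|^2\gtrsim\min\Big\{1,\ \Gamma^{-\zeta}+\frac{\Gamma^\nu}n+\frac{\Gamma^{\alpha-\zeta}}n\Big\}.$$
*The supremum is over conditional distributions on $[-M,M]$ satisfying Assumption 3. If $b_1\le\dots\le b_T$, the bound holds with $\omega$ in place of $\alpha$.*

Optimizing over $\Gamma$ in both theorems gives the rates.

**Corollary 4 (Learning Rates).** *Let $-a/2\le s<0$ and $\nu<\alpha$. With optimal tuning, the worst-case rate of (4.1) is*

**(a)** *$n^{-\zeta/\max\{\zeta+\nu,\,\omega\}}$ for constant or nondecreasing batch sizes;*

**(b)** *$n^{-\zeta/\max\{\zeta+\nu,\,\alpha\}}$ for arbitrary batch sizes.*

*These rates are attained with a constant step size and $T\asymp n^{1/\max\{\zeta+\nu,\omega\}}$ or $T\asymp n^{1/\max\{\zeta+\nu,\alpha\}}$, respectively.*

Three comments are in order.

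**(a) Well-specified models.** For $r\ge0$, the rate $n^{-\zeta/(\zeta+\nu)}$ stated in [1] holds on the whole range of $s$, provided that batches are fresh. No trace condition is needed.

**(b) A limit that preconditioning does not move.** Since $\zeta/\alpha=(a+r)/a$, no batch schedule beats $n^{-(a+r)/a}$ in the worst case. The benchmark rate is attainable exactly when $r+\nu(a+s)\ge0$.

**(c) Preconditioning creates a need for warm-up.** Take $a=1$, $r=-1/4$, $s=-1/2$ and $\nu=1/2$. On the example of Theorem 3, constant batches give at best $n^{-12/17}$, while warm-up gives $n^{-3/4}$. On the same example, the milder preconditioner $s=-1/4$ has $\zeta=1$, $\nu=1/3$ and $\omega=4/3$. It reaches $n^{-3/4}$ with constant batches. The loss arises because early iterates overshoot on a small set of inputs. The gradient noise created there enters directions that decay too slowly to forget it.

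### 4.3 Both restrictions are necessary

**Theorem 5 (Divergence).** *Consider Example 2 with $\theta=-s/a\in(0,1)$ and independent symmetric labels $\pm M$, so that $f_{\mathcal H}=0$.*

**(a)** *Let $p_j=2^{-j}$, $j\ge1$, so that $\operatorname{Tr}\mathcal T_s^\nu<\infty$ for all $\nu>0$. For every $\gamma>0$ and all batch sizes, the expected excess risk is infinite*

- *with fresh batches, if $s<-a/2$ and $T\ge1/(2\theta-1)$;*
- *with sampling with replacement, and for batch gradient descent, if $T\ge1/\theta$.*

**(b)** *For every $s\in[-a/2,0)$ there is a distribution with $\operatorname{Tr}\mathcal T_s<\infty$ on which sampling with replacement gives $\|\bar f_T\|\to\infty$ in probability. This happens whenever $\gamma$ is bounded, $bT\asymp n$ and $\Gamma\ge n^\epsilon$ for some $\epsilon>0$.*

The example in (b) satisfies the stated hypotheses of the preconditioning corollary in [1, Section 4.3] with $\nu=1$, and it covers both one-pass parameter choices given there. So that corollary needs an extra hypothesis, such as $\sup_x\|L^{-s}K_x\|_{\mathcal H}<\infty$. By Theorem 2, fresh batches converge on the same distribution.

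### 4.4 The Sobolev scale

Consider Example 3. Let $\mathcal P_p$, $p>0$, be the set of distributions with uniform marginal, $|y|\le M$ and $\|f_\rho\|_{H^p}\le R$. The classical minimax order is $n^{-2p/(2p+d)}$ [16]. Put $N_*=n^{d/(2p+d)}$.

**Theorem 6 (Earliest Stopping).**

**(a)** *Let $d/4<m\le d/2$. SGD in $H^m$ with $\gamma=1/2$, constant batches and a suitable $T\asymp N_*^{2m/d}$ has risk $O(n^{-2p/(2p+d)})$, uniformly on $\mathcal P_p$.*

**(b)** *Run (4.1) with any symmetric kernel $k\in L^2(\mathbb T^d\times\mathbb T^d)$ that does not depend on $n$ and has a positive semidefinite integral operator. If the risk is $O(n^{-2p/(2p+d)})$ uniformly on $\mathcal P_p$, then $T/\sqrt{N_*}\to\infty$. If the operator has finite trace, in particular if $k$ is a bounded reproducing kernel, then $T/N_*\to\infty$.*

Leaving the RKHS setting therefore reduces the number of iterations from more than $N_*$ to $N_*^{1/2+\epsilon}$, and no fixed square-integrable kernel improves the exponent $1/2$.

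For $m\le d/4$ and nonzero labels, $\bar f_T$ is almost surely a nontrivial combination of distinct translates of $G\notin L^2$. Its risk is then infinite. One might hope that this is repaired by passing to the clipped output $\hat f_T=\max\{-M,\min\{M,\bar f_T\}\}$. Clipping makes the risk finite, but below $d/4$ it does not restore the rate.

**Theorem 7 (Below the Threshold).** *Let $0<m\le d/4$, $\chi=2m/(d-2m)$ and $0<\chi'<\chi$. Put $N=\Gamma^{d/(2m)}$. There is $c>0$ such that, for $\gamma\le1/2$, constant batches and $1\le N\le cn$,*
$$N^{-2p/d}+(N/n)^{\chi}\ \lesssim\ \sup_{\mathcal P_p}\mathbb E\|\hat f_T-f_\rho\|^2\ \lesssim\ N^{-2p/d}+(N/n)^{\chi'}.$$
*The best rate over this range is therefore $n^{-2p\chi/(2p+d\chi)+o(1)}$.*

We close with two comments.

**(a) Sharpness of $-a/2$.** For $m<d/4$ we have $\chi<1$, so the rate is polynomially slower than minimax. Every ratio $s/a\in(-1,-1/2)$ gives such an $m$ when $a$ is close to $d/2$. The threshold $-a/2$ is thus sharp already for Sobolev spaces with uniform inputs.

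**(b) Scope.** Our lower bounds concern SGD, not arbitrary estimators. Theorem 7 assumes that $N$, the order of the number of fitted Fourier modes, is at most a small multiple of $n$. Theorem 6(b) does not cover kernels that change with the sample size, such as the truncated kernels of [17].

# Appendix

## A Calculations in Hilbert Scales

**Proof of Lemma 1.** Write $B=B_s$, and let $C$ be the bounded extension of $SL^{-2s}$. The operator $L^s$ is bounded and injective, with $S=BL^s$ and $B=CL^s$. Hence
$$A=CS^*=SC^*,\qquad \ker S^*=\ker B^*=\ker C^*=\ker A.$$
Since $S$ is Hilbert–Schmidt and $S^*g=\int g(x)K_x\,d\rho_X$, the first assertions follow. Moreover $k_x=CK_x$ is orthogonal to $\ker A$, and $\langle k_x,\phi_j\rangle=(SC^*\phi_j)(x)=\lambda_j\phi_j(x)$ almost everywhere. This gives the expansion of $k_x$.

The link condition gives $\mathcal T_s\le c_L^2L^{-2(a+s)}$. As $\alpha-1=-s/(a+s)\in(0,1]$, the map $t\mapsto t^{\alpha-1}$ is operator monotone (Löwner–Heinz). So $\mathcal T_s^{\alpha-1}\le c_L^{2(\alpha-1)}L^{2s}$, and
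$$A^\alpha=B\mathcal T_s^{\alpha-1}B^*\le c_L^{2(\alpha-1)}SS^*.$$
Douglas' lemma [18] states that $UU^*\le c^2VV^*$ implies $U=VD$ with $\|D\|\le c$. Thus $A^{\alpha/2}=SD$ with $\|D\|\le c_L^{\alpha-1}$. Then $\lambda_j^{\alpha/2}\phi_j(x)=\langle\phi_j,D^*K_x\rangle$, and Bessel's inequality proves (3.1). ∎

By Cauchy–Schwarz, (3.1) also gives
$$\|A^{\alpha/2}h\|_\infty\lesssim\|h\|. \tag{A.1}$$

## B Error Bounds for SGD with Fresh Batches

### B.1 Error decomposition

Write $f=f_{\mathcal H}$. Since $Af_\rho=Af$, the variables
$$\eta_t=A(f_{t-1}-f)-\frac1{b_t}\sum_{i\in I_t}(f_{t-1}(x_i)-y_i)k_{x_i}$$
are martingale differences. They are square integrable by induction, because $\|k_x\|$ is bounded. The recursion reads $f_t-f=(1-\gamma A)(f_{t-1}-f)+\gamma\eta_t$. Therefore
$$e_t:=\mathbb Ef_t-f=-(1-\gamma A)^tf,\qquad u_t:=f_t-\mathbb Ef_t=\gamma\sum_{j\le t}(1-\gamma A)^{t-j}\eta_j. \tag{B.1}$$
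By orthogonality,
$$\mathbb E\|\bar f_T-f\|^2=\|\bar R(A)f\|^2+\gamma^2\sum_{t\le T}\mathbb E\|W_t(A)\eta_t\|^2, \tag{B.2}$$
where
$$\bar R(\lambda)=\frac2T\sum_{T/2<l\le T}(1-\gamma\lambda)^l,\qquad W_t(\lambda)=\frac2T\sum_{\substack{T/2<l\le T\\ l\ge t}}(1-\gamma\lambda)^{l-t}.$$

For $0\le\gamma\lambda\le1/2$, $t\ge1$ and fixed $c\ge0$, we have the elementary bounds
$$\lambda^c(1-\gamma\lambda)^{2(t-1)}\lesssim(\gamma t)^{-c},\qquad 0\le\lambda W_t(\lambda)\le\frac2\Gamma\min\{1,\Gamma\lambda\}. \tag{B.3}$$
We also use
$$\bar R(\lambda)\ge\tfrac12\ \text{ if }\ \Gamma\lambda\le\tfrac12,\qquad |\bar R(\lambda)|\ge1\ \text{ if }\ \gamma\lambda\ge3. \tag{B.4}$$
The first claim is Bernoulli's inequality. For the second, put $z=\gamma\lambda-1\ge2$. The alternating sum defining $\bar R$ has modulus at least $z^T-z^{T-1}\ge T/2$.

### B.2 Proof of Theorem 2

By (B.3), the first term of (B.2) is $O(\Gamma^{-\zeta})$. Call the second term $\mathcal V$. Both schedules satisfy $\sum_tb_t\le n$ and $b_t\gtrsim n/T$.

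**Step 1: a pointwise Volterra inequality.** Define
$$g_t(x)=\mathbb E\int(f_{t-1}(x)-y)^2\rho(dy|x).$$
Then $g_t\in L^1$ and $g_t\le8M^2+2e_{t-1}^2+\mathbb Eu_{t-1}^2$. Bounding a variance by a second moment gives, for every bounded operator $W$,
$$\mathbb E\|W\eta_j\|^2\le\frac1{b_j}\int g_j(x)\|Wk_x\|^2d\rho_X(x). \tag{B.5}$$

Let $k^{(l)}(x,z)$ be the symmetric kernel of $A(1-\gamma A)^l$, and put
$$P_lg(z)=\int g(x)\,k^{(l)}(x,z)^2\,d\rho_X(x).$$
Apply (B.5) with $W=\mathbf 1_F(1-\gamma A)^{t-1-j}$ for arbitrary measurable sets $F$. By (B.1), almost everywhere,
$$g_t\le8M^2+2e_{t-1}^2+\sum_{j<t}\frac{\gamma^2}{b_j}P_{t-1-j}g_j. \tag{B.6}$$
By symmetry of $k^{(l)}$, the norms of $P_l$ on $L^1$ and on $L^\infty$ are both at most
$$c_l=\operatorname*{ess\,sup}_x\sum_j\lambda_j^2(1-\gamma\lambda_j)^{2l}\phi_j(x)^2\lesssim(\gamma(l+1))^{\alpha-2}.$$
Here we used (3.1), (B.3) and $\alpha\le2$.

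**Step 2: closing the inequality.** Let $\tau=\Gamma^{1-\nu/\alpha}\in[1,\Gamma]$. For $g\ge0$ consider the $K$-functional
$$[g]=\inf\big\{\|g'\|_\infty+\tau^\alpha\|g''\|_1:\ g\le g'+g'',\ \ g',g''\ge0\big\}.$$
It is monotone and sublinear, and $[P_lg]\le c_l[g]$. Since $\alpha>1$,
$$\frac{\gamma^2}{\min_tb_t}\sum_{l<T}c_l\lesssim\frac{\Gamma^\alpha}n .$$
The left side is thus at most $1/2$ if $C_0$ is large. Apply $[\cdot]$ to (B.6), multiply by $\gamma^2/b_t$, sum over $t$, and absorb the last term. This gives
$$\sum_t\frac{\gamma^2}{b_t}[g_t]\lesssim\frac{\Gamma^2}n+\sum_t\frac{\gamma^2}{b_t}[e_{t-1}^2].$$

Put $h_t(x)=\|W_t(A)k_x\|^2$. By (B.3), Assumption 4 gives $\|h_t\|_1\lesssim\Gamma^{\nu-2}$, and (3.1) gives $\|h_t\|_\infty\lesssim\Gamma^{\alpha-2}$. Hence
$$\int g_th_t\,d\rho_X\le[g_t]\max\{\|h_t\|_1,\tau^{-\alpha}\|h_t\|_\infty\}\lesssim\Gamma^{\nu-2}[g_t].$$
Using (B.5) once more, we obtain
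$$\mathcal V\lesssim\frac{\Gamma^\nu}n+\mathcal W,\qquad \mathcal W:=\Gamma^{\nu-2}\sum_t\frac{\gamma^2}{b_t}[e_{t-1}^2].$$

**Step 3: the noise created by the bias.** If $\zeta\ge\alpha$, then $\|e_t\|_\infty\lesssim1$ by (A.1), and $\mathcal W\lesssim\Gamma^\nu/n$.

Now let $\zeta<\alpha$. Since $1-(1-\gamma\lambda)^{t-1}\le(\gamma t\lambda)^{(\alpha-\zeta)/2}$, inequality (A.1) gives $\|\mathbb Ef_{t-1}\|_\infty^2\lesssim(\gamma t)^{\alpha-\zeta}$. Together with $\|f\|_\infty\le M$ and (B.3), this yields
$$[e_{t-1}^2]\lesssim\min\big\{1+(\gamma t)^{\alpha-\zeta},\ \tau^\alpha(\gamma t)^{-\zeta}\big\}. \tag{B.7}$$

For constant batches, $\mathcal W\lesssim\Gamma^{\nu-1}\Sigma/n$ with $\Sigma=\gamma\sum_t[e_{t-1}^2]$. There are two cases.

- If $\zeta\le1$, summing the geometric series in each eigendirection gives
$$\Sigma\le\tau^\alpha\gamma\sum_t\|e_{t-1}\|^2\le\tau^\alpha R^2\sup_{\lambda>0}\lambda^\zeta\min\{\Gamma,1/\lambda\}=R^2\tau^\alpha\Gamma^{1-\zeta}.$$
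- If $\zeta>1$, split the sum at $\gamma t=\tau$ and use (B.7). This gives $\Sigma\lesssim\tau^{\alpha+1-\zeta}$.

In both cases $\mathcal W\lesssim\Gamma^{\omega-\zeta}/n$, which proves (a).

For the warm-up schedule, $1/b_t\lesssim(T/n)(t/T)^{\zeta/2}$. Since $\zeta<2$, the second bound in (B.7) gives
$$\mathcal W\lesssim\Gamma^{\nu-2}\,\frac{\gamma^2T}n\,\tau^\alpha\Gamma^{-\zeta}\sum_{t\le T}(t/T)^{-\zeta/2}\lesssim\frac{\Gamma^{\alpha-\zeta}}n .$$
This proves (b). ∎

## C Lower Bounds

### C.1 Proof of Theorem 3

**Construction.** Let $\rho_X$ be the uniform product measure on $[0,1]\times\{\pm1\}^{\mathbb N}$. For each $J=(l,\iota)$ with $l\ge1$ and $\iota\in\{0,1\}$, put
$$\lambda_J=2^{-l},\qquad \mu_J=\lambda_J^{1-\iota\nu/\alpha},\qquad D_J=\lfloor(\mu_J/\lambda_J)^\alpha\rfloor=\lfloor\lambda_J^{-\iota\nu}\rfloor.$$
Since $\nu<\alpha$, the sum $Z=\sum_J\mu_J^\alpha$ is finite. Choose disjoint intervals $E_J\subset[0,1]$ of lengths $|E_J|=\mu_J^\alpha/Z$.

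Assign to $J$ sign coordinates $\varepsilon_J,\varepsilon_{J,0},\dots,\varepsilon_{J,D_J}$, using no coordinate twice. Set $\psi_{J,i}=|E_J|^{-1/2}\mathbf 1_{E_J}\varepsilon_{J,i}$. We apply Example 1 to the following orthonormal system.

| Eigenfunction | Eigenvalue |
|---|---|
| $1$ | $1$ |
| $(\varepsilon_J+\psi_{J,0})/\sqrt2$ | $\mu_J$ |
| $(\varepsilon_J-\psi_{J,0})/\sqrt2$ | $\mu_J/2$ |
| $\psi_{J,i}$ for $1\le i\le D_J$ | $\lambda_J$ |

As the $E_J$ are disjoint, $\sum_j\lambda_j^\alpha\phi_j(x)^2\le1+3Z$. So Assumptions 1 and 2 hold. Assumption 4 holds because $\nu<2$ and
$$\sum_j\min\{1,\lambda_j/\lambda\}^2\lesssim1+\log(1/\lambda)+\sum_l2^{l\nu}\min\{1,2^{-l}/\lambda\}^2\lesssim\lambda^{-\nu}.$$

Let $c_0=\min\{R,M/2\}$. The targets are the constant $c_0$ and the functions
$$f^J=c_0(\mu_J/2)^{\zeta/2}\varepsilon_J .$$
Labels carry independent symmetric noise $\pm M/2$. All these distributions satisfy $|y|\le M$ and Assumption 3.

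**Bias.** If $\gamma\ge3$, the constant target has risk at least $c_0^2$ by (B.4). So let $\gamma<3$. Choose $l$ with $2^{-l}\max\{\Gamma,1\}\in(1/4,1/2]$. By (B.4), the target $f^{(l,0)}$ has squared bias $\gtrsim\max\{\Gamma,1\}^{-\zeta}$. This gives the first term, and it proves the theorem for bounded $\Gamma$.

**Variance.** Let $\Gamma$ be large. Now choose $l$ with $4\le2^{-l}\Gamma<8$, fix $J=(l,\iota)$, take the target $f^J$, and drop the index $J$. We may assume $\gamma\mu\le1/4$. For $t\le T/2$ we then have $W_t(\lambda)\ge(1-\gamma\lambda)^T\ge e^{-16}$.

For $1\le i\le D$, the conditional variance of $\langle\eta_t,\psi_i\rangle$ given the past is
$$\frac{\lambda^2}{b_t}\Big(\frac{M^2}4+\operatorname{Var}_x\big[(f_{t-1}-f)(x)\psi_i(x)\big]\Big).$$
This is convex in $f_{t-1}-f$. By Jensen's inequality, its expectation is at least its value at $e_{t-1}$. Since $e_{t-1}\perp\psi_i$,
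$$\operatorname{Var}_x[e_{t-1}\psi_i]=|E|^{-1}\|\mathbf 1_Ee_{t-1}\|^2\ge|E|^{-1}\langle e_{t-1},\psi_0\rangle^2 .$$
By (B.1),
$$\langle e_{t-1},\psi_0\rangle=\tfrac12c_0(\mu/2)^{\zeta/2}\big[(1-\gamma\mu/2)^{t-1}-(1-\gamma\mu)^{t-1}\big].$$

Let $U=\{t:1\le\gamma\mu t\le2\}$. Then $U\subset[1,T/2]$ and $|U|\asymp1/(\gamma\mu)$. For $t\in U$, the mean value theorem shows that the bracket is at least $\frac38e^{-4}$.

Put $n_U=\sum_{t\in U}b_t$. Using (B.2), the bound $D/|E|\gtrsim\lambda^{-\alpha}$ and then Cauchy–Schwarz, we find
$$\mathcal V\gtrsim D\lambda^2\gamma^2\sum_{t\le T/2}\frac1{b_t}+\lambda^{2-\alpha}\mu^\zeta\gamma^2\sum_{t\in U}\frac1{b_t}\gtrsim\frac Dn+\frac{\lambda^{2-\alpha}\mu^{\zeta-2}}{n_U}.$$
For $\iota=1$, the first term is of order $\Gamma^\nu/n$. For $\iota=0$ we have $\mu=\lambda$ and $n_U\le n$, so the second term is $\gtrsim\Gamma^{\alpha-\zeta}/n$.

Finally, let the batch sizes be nondecreasing. Then $b_t\le2n/T$ for $t\le T/2$, so $n_U\lesssim n\lambda/\mu$. With $\iota=1$ this gives
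$$\mathcal V\gtrsim\frac{\lambda^{1-\alpha}\mu^{\zeta-1}}n\asymp\frac{\Gamma^{\alpha-\zeta+(\zeta-1)\nu/\alpha}}n .$$
This is $\Gamma^{\omega-\zeta}/n$ when $\zeta>1$. When $\zeta\le1$ we have $\omega=\alpha$, which is already covered. ∎

### C.2 Proof of Theorem 5

**(a)** Constants here may depend on everything except the atom $j$.

With fresh batches, consider the event that each batch contains exactly one input equal to $j$, with label $M$. Its probability is $\gtrsim p_j^T$. On this event,
$$f_t(j)=M\Big(1-\prod_{l\le t}\big(1-\gamma p_j^{-\theta}/b_l\big)\Big).$$
So $\bar f_T(j)$ is a fixed polynomial of degree $T$ in $p_j^{-\theta}$. For large $j$, therefore, $p_j\mathbb E\bar f_T(j)^2\gtrsim p_j^{1+T-2\theta T}$. The sum over $j$ diverges if $(2\theta-1)T\ge1$.

With replacement, consider the event that $(x_1,y_1)=(j,M)$ and every drawn index equals $1$. Its probability is $\gtrsim p_j$, and on it $f_t(j)=M(1-(1-\gamma p_j^{-\theta})^t)$. Thus $p_j\mathbb E\bar f_T(j)^2\gtrsim p_j^{2-2\theta T}$ for large $j$, and the sum diverges if $\theta T\ge1$. For gradient descent, require instead that no other input equals $j$, and replace $\gamma$ by $\gamma/n$.

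**(b)** Here $\theta\le1/2$, and we may assume $\epsilon\le1/2$. For $l\ge1$, let block $l$ consist of $\lceil l^{-2}2^{l(1-\theta)}\rceil$ atoms of mass $p_l=c2^{-l}$, where $c$ normalizes the total mass. Then $\operatorname{Tr}\mathcal T_s<\infty$, and block $l$ has mass $w_l\asymp l^{-2}2^{-l\theta}$.

Choose $l=l_n$ with $2^{l\theta}\asymp n^{1-\epsilon/2}$. Then
$$nw_l\to\infty,\qquad n^2w_lp_l\to0,\qquad z:=\gamma p_l^{-\theta}/b\gtrsim n^{\epsilon/2}.$$
So the number of sample points in block $l$ tends to infinity in probability, and these points are distinct with probability tending to one.

Fix an integer $k>1/(\epsilon\theta)$. Call an index *bad* if it is drawn exactly $k$ times, in $k$ different batches, all in the first half of the run. Consider any fixed number of indices. Along a subsequence where $bT/n$ converges, their numbers of draws in the two halves converge to independent Poisson variables with a positive mean. The probability that one of them occurs twice in a batch is $O(Tb^2/n^2)=O(1/T)$, which tends to zero.

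The draws are independent of the sample, and the fixed number of indices can be taken arbitrarily large. Hence, with probability tending to one, some index $i$ with $x_i$ in block $l$ is bad. For this index, $\bar f_T(x_i)=y_i(1-(1-z)^k)$. Therefore $\|\bar f_T\|^2\gtrsim p_lz^{2k}\gtrsim n^{k\epsilon-1/\theta}\to\infty$. ∎

## D Error Bounds in the Sobolev Scale

### D.1 Proof of Theorem 6

**(a)** The recursion depends only on $m$, so we may choose any $a\in(d/2,2m]$. Then $s=m-a\in[-a/2,0)$. Since $\lambda_j\asymp j^{-2m/d}$, Assumptions 1–4 hold with
$$\alpha=a/m,\qquad \nu=d/(2m)<2,\qquad \zeta=p/m .$$
Take $a$ so close to $d/2$ that $\alpha-\nu\le\min\{1,\zeta\}$. Then $\omega\le\alpha+(\zeta-1)_+\le\zeta+\nu$. Now apply Theorem 2(a), with $\Gamma$ a small multiple of $n^{1/(\zeta+\nu)}=N_*^{2m/d}$.

**(b)** Let $A$ be the integral operator of $k$. Clearly $A\ne0$. The iterates are integrable in $L^2$ by induction, and the formula for their means in (B.1) remains valid. So the risk is at least $\|\bar R(A)f_\rho\|^2$.

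Some admissible smooth target is not orthogonal to a top eigenfunction of $A$. By (B.4), convergence of the risk thus forces $\gamma<3/\|A\|$ for large $n$. Hence $T\gtrsim\Gamma$.

Let $\Pi$ project onto the eigenspaces with eigenvalue above $1/(2\Gamma)$, and let $D$ be its rank. Choose $D'\ge2D$ with $D'\asymp D+1$. Take $D'$ disjointly supported translates $\psi_i$ of a smooth bump, with width of order $D'^{-1/d}$ and height a small multiple of $D'^{-p/d}$. Every $f=\sum_i\pm\psi_i$ is then an admissible target.

The average of $\|\Pi f\|^2$ over the signs is at most $D\|\psi_1\|^2\le\|f\|^2/2$. By (B.4), one of these targets has squared bias at least $\|f\|^2/8\gtrsim(D+1)^{-2p/d}$. It follows that $D\gtrsim N_*$, and in particular $\Gamma\to\infty$. Finally, $D=o(\Gamma^2)$ if $\sum_j\lambda_j^2<\infty$, and $D=o(\Gamma)$ if $\sum_j\lambda_j<\infty$. ∎

### D.2 Kernel and moment bounds

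We now work under the hypotheses of Theorem 7. Replacing $n$ by $bT\in[n/2,n]$, we assume $n=bT$, so that $\gamma/b=\Gamma/n$. Put
$$\delta=N/n,\qquad q=1+\chi=\frac d{d-2m}\le2,\qquad \sigma(v)=\frac d{2m}\Big(1-\frac1v\Big).$$
Then $\sigma(q)=1$ and $\Gamma^{v\sigma(v)}=N^{v-1}$. Fix exponents $1<v<q<v'$ such that
$$v-1\ge\chi',\qquad 2(v-1)>\chi,\qquad \sigma(v')<2.$$
Let $G_l$ be the convolution kernel of $A(1-\gamma A)^l$, so that $G_0=G$.

**Lemma 8.** *For $0\le l\le T$,*
$$\|G_l\|_v\lesssim(\gamma(l+1))^{\sigma(v)-1},\qquad \|G-G_l\|_{v'}\lesssim\Gamma^{\sigma(v')-1}.$$

*Proof.* For smooth $F$, split the symbol $F((1+4\pi^2|\xi|^2)^{-m})$ by a smooth dyadic partition of unity. Put $\ell_j=2^{-2mj}$. Let $M_j$ be the supremum of $|\lambda^iF^{(i)}(\lambda)|$ over $i\le d+1$ and over the values $\lambda\asymp\ell_j$ that occur on the $j$th piece.

By integration by parts and Poisson summation, the kernel of the $j$th piece is bounded by the periodization of $CM_j2^{jd}(1+2^j|x|)^{-d-1}$. For $w\ge1$, the kernel of $F(A)$ therefore has $L^w$ norm at most $C\sum_j\ell_j^{-\sigma(w)}M_j$.

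Since $\gamma\lambda\le1/2$, we have
$$|\lambda^i\partial_\lambda^i(1-\gamma\lambda)^l|\le(2\gamma l\lambda)^ie^{-\gamma l\lambda}.$$
For $F=\lambda(1-\gamma\lambda)^l$ this gives $M_j\lesssim\min\{\ell_j,1/(\gamma(l+1))\}$. For $F=\lambda-\lambda(1-\gamma\lambda)^l$ it gives $M_j\lesssim\ell_j\min\{1,\Gamma\ell_j\}$. Summing the geometric series, with $0<\sigma(v)<1<\sigma(v')<2$, proves both bounds. ∎

Since $d/(2m)>1$, we have $v(1-\sigma(v))<1$. Lemma 8 then implies
$$\Theta:=b\Big(\frac\Gamma n\Big)^v\sum_{l<T}\|G_l\|_v^v\lesssim n^{1-v}\Gamma^{v\sigma(v)}=\delta^{v-1}. \tag{D.1}$$

**Lemma 9.** *Run the recursion from a time $t_0\le T/2$, with deterministic $f_{t_0}\in L^v$ and labels bounded by $M'\ge0$. If $\delta$ is small enough, then*
$$\mathbb E\|\bar f_T-\mathbb E\bar f_T\|_v^v\lesssim\delta^{v-1}\Big(M'^v+\frac1T\sum_{t_0\le t<T}\|\mathbb Ef_t\|_v^v\Big).$$

*Proof.* As $G\in L^v$, all $\mathbb E\|f_t\|_v^v$ are finite. As in (B.1), $u_t(z)$ is the sum, over $t_0<j\le t$ and $i\in I_j$, of the conditionally centered versions of
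$$-\frac\Gamma n\,(f_{j-1}(x_i)-y_i)\,G_{t-j}(z-x_i).$$
Martingale differences satisfy $\mathbb E|\sum X_i|^v\le2\sum\mathbb E|X_i|^v$ for $1\le v\le2$ [19]. Integrating over $z$ gives
$$\mathbb E\|u_t\|_v^v\le Cb\Big(\frac\Gamma n\Big)^v\sum_{t_0<j\le t}\|G_{t-j}\|_v^v\Big(M'^v+\|\mathbb Ef_{j-1}\|_v^v+\mathbb E\|u_{j-1}\|_v^v\Big).$$
Sum over $t$. By (D.1), $C\Theta\le1/2$ for small $\delta$, so the terms in $u_{j-1}$ can be absorbed. The claim follows, because $\|\bar f_T-\mathbb E\bar f_T\|_v^v\le\frac2T\sum_t\|u_t\|_v^v$ by convexity. ∎

### D.3 Proof of Theorem 7

**Upper bound.** Since $|f_\rho|\le M$, we have pointwise
$$|\hat f_T-f_\rho|\le|\bar R(A)f_\rho|+\min\{2M,|\bar f_T-\mathbb E\bar f_T|\}.$$
By (B.3), the first term has squared norm $\lesssim\Gamma^{-p/m}=N^{-2p/d}$. The square of the second is at most $(2M)^{2-v}|\bar f_T-\mathbb E\bar f_T|^v$. As $\|\mathbb Ef_t\|_v\le\|\mathbb Ef_t\|\le M$, Lemma 9 bounds its expected integral by $C\delta^{v-1}\le C\delta^{\chi'}$.

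In the rest of the proof, $z$ is an independent uniform test point.

**Lower bound, first term.** Choose $\xi\in\mathbb Z^d\setminus\{0\}$ with $|\xi|\asymp N^{1/d}$ whose eigenvalue is at most $1/(2\Gamma)$. Take noiseless labels from $f_\rho(x)=h\cos(2\pi\xi\cdot x)$, where $h\le M/2$ is a small multiple of $N^{-p/d}$.

By (B.4), $|\mathbb E\bar f_T-f_\rho|\ge h/4$ on a set of measure at least $2/3$. By Lemma 9 and Markov's inequality,
$$\mathbb P\big(|(\bar f_T-\mathbb E\bar f_T)(z)|>h/8\big)\lesssim\delta^{v-1},$$
and this probability is at most $1/3$ for small $\delta$. Hence $|\bar f_T(z)-f_\rho(z)|\ge h/8$ with probability at least $1/3$. The same holds for $\hat f_T$, because $|f_\rho|\le M/2$. So the risk is $\gtrsim N^{-2p/d}$.

**Lower bound, second term.** Take independent symmetric labels $\pm M$. By linearity, $\bar f_T=\sum_iw_iy_i$, where the functions $w_i$ depend only on the inputs. If $|w_i(z)|\ge1$ for some $i$, then $|\bar f_T(z)|\ge M$ for at least one of the two values of $y_i$. The risk is therefore at least
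$$\frac{M^2}2\,\mathbb P\Big(\max_i|w_i(z)|\ge1\Big).$$

Consider the $n/2$ indices $i\in I_t$ with $t\le T/2$. For such an index, $w_i$ is the tail average of the recursion with zero labels, started at time $t$ from $(\Gamma/n)G(\cdot-x_i)$. Given $x_i$, the mean of this recursion at time $t+l$ is $(\Gamma/n)G_l(\cdot-x_i)$. Write
$$w_i=\frac\Gamma nG(\cdot-x_i)+w_i'+w_i'',\qquad w_i''=w_i-\mathbb E[w_i\mid x_i].$$
Lemma 8 bounds $w_i'$. Lemma 9, applied conditionally on $x_i$, bounds $w_i''$:
$$\|w_i'\|_{v'}^{v'}\lesssim\frac{\delta^{v'-1}}n,\qquad \mathbb E\|w_i''\|_v^v\lesssim\delta^{v-1}\frac\Theta n\lesssim\frac{\delta^{2(v-1)}}n .$$

The events $\{(\Gamma/n)G(z-x_i)\ge3\}$ are independent. Since $G(x)\asymp|x|^{2m-d}$, each has probability of order $(\Gamma/n)^q=\delta^\chi/n$. So at least one of them occurs with probability $\gtrsim\delta^\chi$. We remove the events $\{|w_i'(z)|>1\}$ and $\{|w_i''(z)|>1\}$ by Markov's inequality and a union bound, and obtain
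$$\mathbb P\Big(\max_i|w_i(z)|\ge1\Big)\ge c_1\delta^\chi-C\delta^{v'-1}-C\delta^{2(v-1)}.$$
Both $v'-1$ and $2(v-1)$ exceed $\chi$. The right side is therefore $\gtrsim\delta^\chi$ for small $\delta$.

Balancing $N^{-2p/d}$ against $(N/n)^\chi$ and letting $\chi'\uparrow\chi$ gives the stated rate. ∎
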